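# Parallel Suffix Selection and Its Synchronisation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suffix selection asks for one entry of the suffix array of a string of length $n$. We determine how many supersteps this takes on a $p$-processor BSP machine, when characters can only be compared and both local computation and communication must be $O(n/p)$. For $n\ge p^7$, we give a deterministic algorithm with $\log^* n+O(1)$ supersteps. Conversely, once $p$ exceeds a threshold depending only on the constant in $O(n/p)$, every deterministic algorithm needs $\log^* n-O(1)$ supersteps in the worst case. Thus, unlike for ordinary selection and for suffix sorting, no bound in terms of $p$ alone is possible. With randomisation and $n\ge p^7$, a constant expected number of supersteps suffices.

## 1 Introduction

Suffix selection is related to suffix array construction as median finding is related to sorting.

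**Definition 1.** Let $x=x[0]\ldots x[n-1]$ be a string over a totally ordered alphabet, with suffixes $s_i=x[i]\ldots x[n-1]$, and let $0\le k<n$. The *suffix selection problem* is to find $SA_x[k]$, the position $i$ such that exactly $k$ suffixes are lexicographically smaller than $s_i$.

### 1.1 Notation, Assumptions and Restrictions

We write $[i:j)$ for $\{i,\ldots,j-1\}$, and $x[i:j)$ for the corresponding substring. Positions beyond the end of $x$ contain a sentinel that is smaller than every character. A proper prefix of a string is smaller than that string. Logarithms are binary, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value of at most 1.

All algorithms are *comparison-based*. A character can be copied, sent as one word, or compared with another character in unit time. All other data consist of $O(\log n)$-bit words, and depend on $x$ only through the outcomes of comparisons.

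We use the following sequential results.

- Any $r\ge1$ order statistics of $N$ elements can be found in time $O(N\log(r+1))$, by repeated median finding [2].
- All occurrences of a pattern in a text can be found in linear time [12].
- The suffixes of a string of length $N$ can be sorted in time $O(N\log N)$, together with the longest common prefixes of neighbouring suffixes [13]. A table of range minima, built in the same time, then gives the longest common prefix length of any two suffixes in constant time.

### 1.2 Problem Overview

Tiskin [17] showed that selection from $n$ keys can be performed in the bulk-synchronous parallel (BSP) model with $O(n/p)$ computation and communication, in $O(\log\log p)$ supersteps. Nowicki [14] obtained $O(\log^* n)$ rounds for $n=\Theta(p^2)$, by letting the sample size grow exponentially from round to round. Pace and Tiskin [15] named Tiskin's technique *accelerated sampling*, and used it to build suffix arrays over integer alphabets with $O(n/p)$ costs in $O(\log\log p)$ supersteps. More recently, Charalampopoulos et al. [4] built suffix arrays in the massively parallel model, where local computation is not charged. They use $O(\alpha(n))$ rounds and linear space, or $O(1)$ rounds and $O(n\log^* n)$ space.

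Over a general alphabet, building the suffix array takes $\Omega(n\log n)$ comparisons. A single entry, however, can be found in time $O(n)$, as Franceschini and Muthukrishnan [9] proved. Cache-aware and multiple-rank versions are also known [7, 8]. Suffix selection combines the two problems to which [15, 17] apply accelerated sampling, so it is natural to ask:

> Can one entry of the suffix array be found with linear speed-up, and how much synchronisation does this require?

To our knowledge, the question has not been considered before. We answer it up to an additive constant.

**Theorem 1.** For $n\ge p^7$, suffix selection has a deterministic comparison-based BSP algorithm with $O(n/p)$ local computation and communication, and $\log^* n+O(1)$ supersteps. It also has an always correct randomised algorithm with $O(n/p)$ expected computation and communication, and $O(1)$ expected supersteps.

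**Theorem 2.** Let $C\ge1$ be an integer and let $p\ge128C^2$. Consider a deterministic comparison-based BSP algorithm for suffix selection in which, over the whole computation, each processor holds at most $Cn/p$ input characters and makes at most $Cn/p$ comparisons. For some string and some rank, the algorithm takes at least $\log^* n-O(1)$ supersteps. The constant depends only on $C$.

Theorem 2 applies when $p$ is fixed and $n$ grows, and in that case ordinary selection needs only a bounded number of supersteps [17]. So does suffix array construction with its optimal $O((n\log n)/p)$ computation: sort the characters [16] and apply [15]. Hence, if each problem is to be solved deterministically with optimal work and $O(n/p)$ communication, *one entry of the suffix array can require more synchronisation than the whole array*.

Our algorithm uses regular sampling [16, 17], accelerated at Nowicki's rate. The new difficulty is that discarding a suffix does not discard its characters, so a late round may still have to read the entire string. We avoid this with a linear-time decomposition of the string, under which almost all matches with any one pattern take few steps to check. The final tie-breaking step treats periodicity in the manner familiar from string synchronising sets [11].

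The lower bound combines the interval-halving adversary of Borodin et al. [3] with a nested family of strings. The family lets the adversary repeatedly make the answer depend on characters that the active processors do not hold.

### 1.3 Paper Structure

Section 2 defines the decomposition, and Section 3 gives the sequential routines based on it. Section 4 fixes the model. Theorems 1 and 2 are proved in Sections 5 and 6 respectively, and Section 7 concludes.

## 2 Phrase Decompositions

Until the end of Section 5, we assume that $n\ge p^7$ and that $n$ exceeds a suitable absolute constant. Put $G=n^{1/3}$ and $\mu=\lceil n/p^2\rceil$. Let $\tau=2^h$ be the least power of two with $\tau\ge p\log n$, and let $\ell$ be the least multiple of $\tau$ with $\ell\ge\mu+\tau$. Then $G\tau\le\ell\le2\mu$.

Let $y$ be a string of length $\ell$. An *$s$-block* is an interval $[a:a+2^s)$ of its positions with $a$ divisible by $2^s$. Define

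$$g_s=\min\bigl(2^{2^{s/2}},G\bigr),\qquad f_s=\frac{\ell}{2^s g_s}.$$

We cover $y$ by disjoint *phrases*, working through the levels $s=h,h-1,\ldots,1$. At the start of level $s$, the covered part of each $s$-block is a prefix of that block. The rest of the block, if nonempty, is a *fragment*.

A nonempty string is *heavy* at level $s$ if it is a prefix of at least $f_s$ fragments, and *light* otherwise. The longest heavy prefix of each fragment, if there is one, becomes a phrase of level $s$. After level 1, every uncovered position becomes a phrase on its own, called a *literal*.

For $i\le\ell-\tau$, the *window* at $i$ is $w_i=y[i:i+\tau)$. The *match* of $i$ with a string $P$ is the interval, starting at $i$, occupied by the longest common prefix of $w_i$ and $P$. Its *depth* is the number of phrases that it intersects.

**Lemma 1.** For every string $P$ and integer $v\ge1$, at most $\varepsilon(v)\ell$ positions have a match with $P$ of depth at least $v$, where

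$$\varepsilon(v)=5\cdot2^{-\sqrt v/2}+2h/G.$$

*Proof.* The claim is trivial unless $16\le v\le\tau$. Choose $s_0\ge3$ with $v/4<2^{s_0}\le v/2$.

Say that $i$ is *caught* at level $s$ if some fragment of that level starts in $[i:i+2^{s+1})$ and has a light prefix lying inside the match of $i$. Given the distance from $i$ to the fragment, the shortest such prefix is determined by $P$, and fewer than $f_s$ fragments begin with it. So at most $2^{s+1}f_s=2\ell/g_s$ positions are caught at level $s$. Over all levels $s\ge s_0$, this gives at most

$$\bigl(4\cdot2^{-\sqrt v/2}+2h/G\bigr)\ell\tag{1}$$

positions.

Now let $i$ have depth at least $v$, and suppose that it is not caught at any level $s\ge s_0$. Let $a_s$ be the least multiple of $2^s$ greater than $i$, and put $B_s=[a_s:a_s+2^s)$. We have $B_s\subseteq[i:i+2^{s+1})$. Since $a_{s+1}\le a_s+2^s$, the blocks $B_{s_0},\ldots,B_h$ cover $[a_{s_0}:i+\tau)$.

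Call a phrase $[c:c')$ *inner* if $c\ge a_{s_0}$ and $c'$ lies in the match. For such a phrase, choose $r\ge s_0$ with $c\in B_r$. If $c$ were still uncovered after level $r$, the fragment of $B_r$ would have a light prefix ending at or before $c$, and $i$ would be caught. The phrase therefore has some level $\rho\ge r$.

The phrase also reaches the end of its $\rho$-block, since otherwise the light prefix $y[c:c'+1)$ would catch $i$ at level $\rho$. Thus $c'$ is the least multiple of $2^\rho$ greater than $c$, and

$$c'\le a_\rho+2^\rho\le i+2^{\rho+1}.$$

Define $e$ by $2^e<c'-i\le2^{e+1}$. Then $e\le\rho$, so $2^e$ divides $c'$. Only one value of $c'$ in this range is divisible by $2^e$. Different inner phrases consequently have different values of $e$.

Of the phrases intersecting the match, at most $v/2$ begin before $a_{s_0}$, and only the last has $c'$ outside the match. So there are $t=\lceil v/2\rceil-1$ consecutive inner phrases. Let their ends be $c_1<\cdots<c_t$, with exponents $e_1<\cdots<e_t$. Then

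$$c_t-c_{t-2}>2^{e_t}-2^{e_t-1}\ge2^{e_1+t-2}\ge2^{t-3}(c_1-i).$$

The boundary $c_t$ determines both $c_1$ and $c_{t-2}$, and hence leaves fewer than $2^{3-t}(c_t-c_{t-2})$ choices for $i$. Summing over all phrase boundaries gives at most $2^{4-t}\ell\le2^{-\sqrt v/2}\ell$ positions. Adding (1) proves the lemma. □

## 3 Sequential Algorithms

The decomposition is computed by a truncated form of multikey quicksort [1].

**Algorithm 1.** *Phrase Decomposition*

**Parameters:** $\tau$, $G$

**Input:** string $y$ of length $\ell$

**Output:** the phrases of $y$; a dictionary string $D$; for each phrase other than a literal, an occurrence in $D$

**Description:**

For $s=h,\ldots,1$, perform the following steps.

*Step 1 - Find the heavy prefixes*

Call $\mathrm{Split}(F,0)$ on the set $F$ of all fragments. In a call $\mathrm{Split}(F,t)$, the members of $F$ share their first $t$ characters.

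If $|F|<f_s$, assign phrase length $t$ to all members. Otherwise, assign length $t$ to the members of length $t$. Partition the others into $F_<,F_=,F_>$ around the median of their characters at offset $t$. Call $\mathrm{Split}(F_<,t)$ and $\mathrm{Split}(F_>,t)$. If $|F_=|\ge f_s$, call $\mathrm{Split}(F_=,t+1)$, and otherwise assign length $t$ to the members of $F_=$.

*Step 2 - Extend the dictionary*

The calls that increase $t$ enumerate the trie of heavy strings. Append the strings at its leaves to $D$. Each new phrase is a prefix of one of them, and a traversal of the trie supplies the pointers. □

**Lemma 2.** Algorithm 1 runs in time $O(\ell)$, and $|D|\le2G\tau$.

*Proof.* Fragments sharing $t+1$ characters are never separated by a call with offset at most $t$, so the assigned lengths are correct. A call costs $O(|F|)$, excluding recursion. Each recursive call either increases $t$ or at least halves the set. There are at most $g_sf_s$ fragments, so a fragment with phrase length $t$ takes part in $O(t+1+\log g_s)$ calls.

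The phrase lengths over all levels sum to at most $\ell$. The remaining cost is $\sum_sO(\ell\,2^{-s}2^{s/2})=O(\ell)$. Finally, the trie of level $s$ has at most $g_s\le G$ leaves, each of length at most $2^s$. □

An *item* is a pair $(w_i,i)$. A *pivot* is $-\infty$, $+\infty$, or a pair consisting of a string of length at most $\tau$ and an integer. Pairs are ordered lexicographically. Lists of items are stored as lists of positions.

**Lemma 3.** Suppose that Algorithm 1 has been run. Let $A$ be a list of items, and let $v\le n^{1/10}$ be a positive integer.

1. All items of $A$ can be compared with a given pivot in time $O(|A|v+\ell/v)$.
2. Put $d=\lceil\varepsilon(v)\ell\rceil$. In time $O(|A|v^{3/2}+\ell/v)$ one can find at most $G$ pivots, called *samples*, whose integer components are distinct positions from $A$, such that for every pivot $\omega$,
$$\bigl|\#\{\text{items of }A\text{ below }\omega\}-d\cdot\#\{\text{samples below }\omega\}\bigr|\le d.$$

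*Proof.* Prepare $D$, followed in part 1 by the string of the pivot, for longest common prefix queries. This takes time $O(G\tau\log n)=O(\ell/v)$. A comparison can now pass over the rest of a phrase, or find a mismatch inside it, in constant time.

In part 1, each item costs a constant plus a multiple of its depth. By Lemma 1, the total depth is at most $|A|v+\ell\sum_{u=v+1}^{\tau}\varepsilon(u)$. The sum is $O(1/v)$, since $\tau h/G=O(n^{-1/10})$.

For part 2, let $u_i$ be the prefix of $w_i$ contained in the first $v$ phrases that $w_i$ intersects. Call $(u_i,i)$ the *proxy* of the item. Two proxies can be compared in time $O(v)$. Take the $d$-th, $2d$-th, $\ldots$ smallest proxies as samples. There are at most $1/\varepsilon(v)\le\min(G,2^{\sqrt v/2})$ of them, so finding them takes $O(|A|\sqrt v)$ proxy comparisons. Writing them out takes time $O(G\tau)$.

If $r$ samples are below $\omega$, then between $dr$ and $d(r+1)$ proxies are below $\omega$. No proxy exceeds its item. If $(u_i,i)<\omega\le(w_i,i)$, then $u_i\ne w_i$ and $u_i$ is a prefix of the string of $\omega$. The match of $i$ with that string then has depth at least $v$. By Lemma 1 this happens for at most $d$ items. Hence between $d(r-1)$ and $d(r+1)$ items are below $\omega$. □

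## 4 BSP Model

A BSP machine [18] has $p$ processors with private memories, and works in *supersteps*. During a superstep each processor computes on its own data and sends messages. The messages become available after the barrier that ends the superstep.

The *local computation cost* is the sum, over all supersteps, of the largest number of operations performed by one processor. The *communication cost* is defined in the same way from the numbers of words sent and received. The *synchronisation cost* is the number of supersteps.

Initially $x$ is distributed in consecutive blocks of at most $\lceil n/p\rceil$ characters, and all processors know $n$ and $k$. A processor *holds* a position in a given superstep if the character at that position was in its initial block or reached it at an earlier barrier. For $n\ge p$, an algorithm with both costs at most $cn/p$ meets the resource bounds of Theorem 2 with $C=\lceil c\rceil+2$.

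## 5 BSP Algorithm

Put $m=n/p$. From now on, windows and items refer to positions of $x$. The *target* is the item of rank $k$, with ranks counted from zero. Since $w_i<w_j$ implies $s_i<s_j$, the target has the same window as the required suffix. We first show how to finish once that window is known.

**Algorithm 2.** *Selection among Equal Windows*

**Parameters:** $n\ge p^7$; $\tau$

**Input:** string $x$; a window $P$ of $x$; rank $k'$

**Output:** the position of the suffix of rank $k'$ among those with window $P$

**Description:**

*Step 0 - Find the anchors*

An *anchor* is an occurrence $a$ of $P$ with no further occurrence among the next $\tau/2$ positions. Each processor finds its occurrences and anchors by pattern matching on its block, extended by $2\tau$ characters. It broadcasts its anchors and the numbers of occurrences in the intervals into which they cut its block.

*Step 1 - Sort the anchor suffixes*

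Let the anchors be $a_1<\cdots<a_r$, and put $a_{r+1}=n$. Define the *pieces* $X_j=x[a_j:a_{j+1}+2\tau)$. Pad each piece with sentinels to a multiple of $\tau$, and cut it into *segments* of length $\tau$.

Sort the segments in parallel, and replace each by its rank, giving equal segments equal ranks. Processor 0 concatenates these ranks, piece by piece, and sorts the suffixes of the resulting string. Those starting at piece boundaries give the order of $s_{a_1},\ldots,s_{a_r}$.

*Step 2 - Select an occurrence*

Let $q$ be the shortest period of $P$. If $q>\tau/2$, return the anchor of rank $k'$.

Otherwise put $U=P[0:q)$, and write each occurrence as $a-tq$, where $a$ is the first anchor at or after it. The occurrences with $s_a<UUU\cdots$ come first, by increasing $t$. The others follow, by decreasing $t$. Ties are ordered by $s_a$. Processor 0 finds the side and the value of $t$ containing rank $k'$ by binary search, and then selects the anchor. □

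**Lemma 4.** Algorithm 2 is correct, and has $O(m)$ computation and communication cost and $O(1)$ supersteps.

*Proof.* Whether $a$ is an anchor depends only on $x[a:a+2\tau)$, and only $X_r$ contains $2\tau$ sentinels. Hence, if one piece is a prefix of another, the next anchor has the same offset in both, and the pieces are equal. Two anchor suffixes can therefore be compared piece by piece, and the first unequal pair contains their first mismatch. This justifies Step 1.

If two successive occurrences are at distance at most $\tau/2$, that distance is a period of $P$. By the periodicity lemma [5] it is a multiple of $q$. The union of the two occurrences then has period $q$, so the distance is exactly $q$. This justifies both the case $q>\tau/2$ and the representation $a-tq$.

In the periodic case, $P$ does not occur at $a+q$. So $s_{a-tq}=U^ts_a$ first differs from $UUU\cdots$ at an offset in $[\tau+tq:\tau+(t+1)q)$, on the same side as $s_a$. This gives the order used in Step 2.

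Anchors are more than $\tau/2$ apart, so each position lies in $O(1)$ pieces. Each processor can thus form the $O(m/\tau)$ segments starting in its block, with the last block also taking those that start beyond $x$.

We sort the segments by regular sampling [16], breaking ties by index. This uses two local sorts of $O(m/\tau)$ segments per processor, and one sort of $O(p^2)$ samples. A local sort is the procedure Split run to completion, and costs $O(m+(m/\tau)\log n)=O(m)$. The samples cost $O(p^2\tau\log n)=O(m)$.

Finally, there are $O(n/\tau)=O(m/\log n)$ anchors and segments in total. The broadcasts, and the suffix sorting and binary search on processor 0, therefore cost $O(m)$. □

To find $P$, divide $[0:n)$ into $p^2$ intervals of at most $\mu$ positions, called *chunks*, and arrange them in a $p\times p$ array. The chunk in row $\pi$ and column $\chi$ is stored by both processor $\pi$ and processor $\chi$. At any time one of the two is its *owner*. The second copy lets us rebalance the work without moving any data.

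**Algorithm 3.** *Parallel Suffix Selection*

**Parameters:** $n\ge p^7$; a sufficiently large absolute constant $v_1$

**Input:** string $x$; rank $k$

**Output:** $SA_x[k]$

**Description:**

*Step 0 - Initialisation*

For each chunk $Q$, send the $\ell$ characters starting at its first position to both of its processors. Both run Algorithm 1 on them. The row processor becomes the owner, with a list $A_Q$ of all items of $Q$ and a counter $b_Q=0$. All processors set $\alpha=-\infty$, $\beta=+\infty$, $K=1$, $v=v_1$, and $c_Q=\ell$ for every $Q$.

Steps 1–3 form one *round*.

*Step 1 - Rebalance and filter*

Call $Q$ *dense* if $c_Q>\ell/\sqrt K$. If a row contains at most $pK^{-1/4}$ dense chunks, its processor becomes their owner. All other dense chunks go to their column processors. Chunks that are not dense keep their owners.

The owner of a dense chunk resets $A_Q$ to all items of $Q$, and $b_Q$ to 0. Every owner then deletes from $A_Q$ the items outside $[\alpha,\beta)$, adding to $b_Q$ the number deleted below $\alpha$.

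*Step 2 - Sample*

Put $d=\lceil\varepsilon(v)\ell\rceil$. Every owner applies Lemma 3(2) to $A_Q$, and sends the samples and $b_Q$ to all processors. The only barrier of the round follows.

*Step 3 - Narrow the interval*

Every processor sorts the samples, and defines

$$e_Q(\omega)=b_Q+d\cdot\#\{\text{samples of }Q\text{ below }\omega\},\qquad e(\omega)=\sum_Qe_Q(\omega),\qquad E=p^2d.$$

Consider the sorted list consisting of $\alpha$, $\beta$ and the samples strictly between them. Let $\alpha'$ be its last member with $e(\alpha')\le k-E$, or $\alpha$ if there is none. Let $\beta'$ be its first member with $e(\beta')>k+E$, or $\beta$ if there is none. Set

$$c_Q=e_Q(\beta')-e_Q(\alpha')+2d,\qquad K=\ell/(6d),\qquad(\alpha,\beta)=(\alpha',\beta').$$

If $2^{\sqrt v/2}<G$, set $v=\lfloor K^{1/10}\rfloor$ and return to Step 1.

*Step 4 - Finish*

The row processors compare all their items with $\alpha$ and $\beta$. They send processor 0 the items in $[\alpha,\beta)$, with their windows written out, and the number of items below $\alpha$. Processor 0 selects the target and broadcasts its window $P$. The processors count the windows smaller than $P$, subtract this number from $k$ to obtain $k'$, and call Algorithm 2. □

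### 5.1 Algorithmic Analysis

**Lemma 5.** Before each round and before Step 4, the target lies in $[\alpha,\beta)$, each chunk $Q$ has at most $c_Q$ items in this interval, and $\sum_Qc_Q\le p^2\ell/K$.

*Proof.* The claims hold initially. Successive intervals are nested, so after Step 1 the list $A_Q$ contains exactly the items of $Q$ in $[\alpha,\beta)$, and $b_Q$ counts those below $\alpha$.

For $\alpha\le\omega\le\beta$, Lemma 3 shows that $e_Q(\omega)$ is within $d$ of the number of items of $Q$ below $\omega$. Hence $e(\omega)$ is within $E$ of the total number of items below $\omega$. It follows that the target lies in $[\alpha',\beta')$, and that the new $c_Q$ are valid bounds.

The samples are distinct, so $e$ increases by at most $d$ between neighbours in the sorted list. Therefore $e(\alpha')>k-E-d$ and $e(\beta')\le k+E+d$. The new $c_Q$ sum to at most $4E+2d\le6E$, which equals $p^2\ell/K$ for the new $K$. □

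*Proof of Theorem 1.* Correctness follows from Lemmas 4 and 5. Write $K_j,v_j$ for the values at the start of round $j$. For $j\ge2$ we have $v_j^{10}\le K_j\le G$, so Lemma 3 applies in every round.

*Synchronisation.* If round $j$ is not the last, then $2h/G\le G^{-1/2}<2^{-\sqrt{v_j}/4}$. Thus $\varepsilon(v_j)\le6\cdot2^{-\sqrt{v_j}/4}$. Since $d\le2\varepsilon(v_j)\ell$,

$$K_{j+1}\ge2^{\sqrt{v_j}/4}/72.$$

For large enough $v_1$, this implies $v_{j+1}^{1/4}\ge2^{v_j^{1/4}}$. There are therefore at most $\log^* n+O(1)$ rounds, each with one barrier. Steps 0 and 4 add $O(1)$ supersteps.

*Initialisation.* Each processor stores at most $2p$ chunks, and $p\ell=O(m)$. Each character is sent to $O(1)$ places. By Lemma 2, Step 0 costs $O(m)$.

*Filtering and sampling.* By Lemma 5, round $j$ has at most $p^2K_j^{-1/2}$ dense chunks. So at most $pK_j^{-1/4}$ rows pass chunks to the columns, and each processor owns at most $2pK_j^{-1/4}$ dense chunks. After filtering, its lists have total length at most

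$$2p\ell K_j^{-1/4}+2p\ell K_j^{-1/2}=O(mK_j^{-1/4}).$$

Round 1 costs $O(m)$. In round $j\ge2$, Lemma 3 gives the following bounds for each processor:

- Filtering the dense chunks, with parameter 1, costs $O(mK_j^{-1/4})$.
- Filtering the lists kept from round $j-1$, with parameter $v_{j-1}$, costs $O(mK_{j-1}^{-1/4}v_{j-1}+m/v_{j-1})$.
- Sampling costs $O(mK_j^{-1/4}v_j^{3/2}+m/v_j)$.

Each bound is $O(m/v_{j-1})$, so their sum over all rounds is $O(m)$.

*Exchanging samples.* In one round, a processor sends and receives $O(p^2G\tau)$ words, and Step 3 takes time $O(p^2G\tau\log n)$. As $p\le n^{1/7}$, both are $O(mn^{-2/21}\log^2n)$. Their sum over all rounds is $O(m)$.

*Finishing.* In the last round, $\varepsilon(v)=O((\log n)/G)$. Hence $O(n^{2/3}\log n)$ items remain. Gathering them and selecting the target costs $O(\tau n^{2/3}\log n)=O(m)$. The rest of Step 4 costs $O(m)$ by Lemmas 3(1) and 4.

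*Randomisation.* Replace the rounds by the sampling step of Floyd and Rivest [6], whose approach was used for BSP selection in [10]. Send each item to processor 0 independently with probability $n^{-1/3}$. Take as $\alpha,\beta$ the sampled items of ranks $\lfloor kn^{-1/3}\mp n^{1/3}\log n\rfloor$, using $\mp\infty$ for ranks out of range.

The number of sampled items in any fixed set has variance at most $n^{2/3}$. By Chebyshev's inequality, with probability $1-o(1)$ the sample has size $O(n^{2/3})$, and $[\alpha,\beta)$ contains the target and $O(n^{2/3}\log n)$ items. Check these conditions by counting before the corresponding items are sent, and repeat on failure. Each attempt costs $O(m)$ and takes $O(1)$ supersteps. Step 4 then applies unchanged. □

## 6 Lower Bound

Fix $C$ and an algorithm as in Theorem 2. Put $\lambda=16C$ and $\gamma=128C^2$. We may assume that $n$ is large in terms of $C$. Only the relative order of characters matters, so we use real numbers as characters.

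The adversary reveals longer and longer prefixes of the answer. Each prefix has occurrences planted throughout the string. It can therefore be extended from these occurrences to characters that are still undetermined and are held by few processors.

### 6.1 The Input and the Adversary

The input has *constant* positions, whose values are set in advance, and *variable* positions, whose values lie in $(0,1)$. The positive integers serve as *markers*. For $j\ge1$, let $\Sigma_j$ consist of the markers $1,\ldots,j$ and the multiples of $2^{-\lambda-j}$ in $(0,1)$.

We define templates $T_j$ of length $M_j$. Let $U_1$ be the single marker 1, and let $T_1$ be $U_1$ followed by $M_1-1$ variable positions. Here $M_1$ is a large constant depending on $C$.

Given $T_j$, list all strings over $\Sigma_j$ of length at most $M_j$, and append the marker $j+1$ to each. Let $U_{j+1}$ be the concatenation of the results. The template $T_{j+1}$ is $U_{j+1}$ followed by $2^{3M_j^2}$ copies of $T_j$, each with its own variables.

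For large enough $M_1$, every $j$ satisfies

$$2^{\gamma+6}(M_j+1)|\Sigma_j|^{M_j+1}\le2^{M_j^2}.\tag{2}$$

In particular $|U_{j+1}|\le2^{M_j^2}$ and $M_{j+1}\le2^{4M_j^2}$. Let $J$ be the largest index with $M_J\le\sqrt n$. Since $9M_{j+1}^2\le2^{9M_j^2}$, we have

$$J\ge\log^* n-O(1).$$

The input consists of $\lfloor n/M_J\rfloor$ copies of $T_J$, padded with zeros. Divide these copies into 16 *zones*, each containing at most $n/8$ positions.

For $1\le j<J$, let $N_j$ be the largest even integer not exceeding $n2^{-M_j^2}$, and put $N_0=0$. Let $L_j$ be the number of occurrences of the marker $j$ in the input. For $i\ge2$, the copies of $U_i$ occupy at most $n2^{-2M_{i-1}^2}$ positions. Also $2^{M_j^2}\le n^{1/6}$ for $j<J$. Hence

$$L_1\le2n/M_1,\qquad L_{j+1}\le N_j/4,\qquad M_j+1\le N_j/4\qquad(1\le j<J).\tag{3}$$

At any time a position is either *fixed* to a value or *open*. Constant positions are always fixed. An open position has an open dyadic interval of allowed values, initially $(0,1)$. A *completion* is any string respecting the fixed values and the intervals.

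If the outcome of a comparison is not yet determined, the adversary halves one or two intervals:

- Two equal intervals are replaced by opposite halves.
- An interval containing a smaller interval, or a fixed value, is replaced by a half that avoids it.

The answer then holds in all completions. A position whose interval has been halved $\lambda$ times is fixed at the midpoint, which belongs to $\Sigma_1$. There are at most $Cn$ comparisons, so this rule fixes at most $2Cn/\lambda=n/8$ positions.

If an open position has midpoint $c$, its *$j$-low* and *$j$-high* values are $c-2^{-\lambda-j-1}$ and $c+2^{-\lambda-j-1}$. Both lie in its interval, and both belong to $\Sigma_{j+1}\setminus\Sigma_j$.

### 6.2 Extending the Prefix

The adversary makes *moves* $j=1,2,\ldots$. Start with $P_1=U_1$ and $Y_0=\emptyset$. Move $j$ chooses a set $Y_j$ of $N_j$ open positions within one zone, and a string $P_{j+1}$ that extends $P_j$ and occurs in $U_{j+1}$. Before move $j$, all fixed variables have values in $\Sigma_j$.

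The *relation* of a suffix to a string $P$ records whether the suffix is smaller than $P$, begins with $P$, or neither. Write $R(P)$ for the number of suffixes smaller than $P$. Changing one character changes $R(P)$ by at most $|P|$, and lowering a character cannot decrease $R(P)$.

Call a completion *$j$-regular* if every position of $Y_j$ has its $j$-low or $j$-high value. Move $j$ establishes two conditions.

- **(A$_j$)** Among $j$-regular completions, the relation of each suffix to $P_{j+1}$ is determined by the value of at most one position of $Y_j$. This position may depend on the suffix.
- **(B$_j$)** If all positions of $Y_j$ are $j$-low, then $R(P_{j+1})\ge k+N_j/4$. If all are $j$-high, then $R(P_{j+1})\le k-N_j/4$.

Both conditions persist when positions outside $Y_j$ are further restricted. Condition (A$_0$) holds initially, because all variables are smaller than 1.

For an open position $i$, take the copy of $T_j$ containing it. Read from the first occurrence of $P_j$ in the initial $U_j$ of that copy up to and including $i$, replacing each open position by its midpoint. We call the result the *$j$-context* of $i$. It is a string over $\Sigma_j$ of length at most $M_j$.

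**Lemma 6.** Let $1\le j<J$. Assume (A$_{j-1}$), and also (B$_{j-1}$) if $j>1$. Let $Y_j$ be a set of $N_j$ open positions with a common $j$-context $Z$, all in one zone disjoint from $Y_{j-1}$. Let $P_{j+1}$ be $Z$ followed by the marker $j+1$.

Then the adversary can establish (A$_j$) and (B$_j$) by fixing at most $N_{j-1}+N_jM_j+L_j$ positions outside $Y_j$ to values in $\Sigma_{j+1}$. When $j=1$, it also chooses $k$.

*Proof.* Positions with the same context have the same offset within $T_j$, so the members of $Y_j$ lie in different copies. Fix all open positions of their contexts at their midpoints, except for the members of $Y_j$ themselves. No position of $Y_{j-1}$ is affected.

For $0\le r\le N_{j-1}$, define a completion $x_r$ as follows.

- The first $r$ positions of $Y_{j-1}$ are $(j-1)$-high, and the others are $(j-1)$-low.
- The first half of $Y_j$ is $j$-low.
- All remaining open positions are $j$-high.

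Let $F(r)$ be the value of $R(P_{j+1})$ in $x_r$.

If $j=1$, take $r=0$ and $k=F(0)$. If $j>1$, note that $P_{j+1}$ extends $P_j$, which contains the marker $j$. So every completion satisfies

$$R(P_j)\le R(P_{j+1})\le R(P_j)+L_j.$$

By (B$_{j-1}$) and (3), $F(0)\ge k\ge F(N_{j-1})$. Consecutive values of $F$ differ by at most $M_j+1$, so some $r$ has $|F(r)-k|\le N_j/4$. Fix $Y_{j-1}$ as in $x_r$.

By (A$_{j-1}$), the relation of every suffix to $P_j$ is now the same in all completions. For a suffix that does not begin with $P_j$, this also settles its relation to $P_{j+1}$.

At most $L_j$ suffixes begin with $P_j$. For each, mark the first open position among its first $|P_{j+1}|$ positions, if there is one. Fix all marked positions outside $Y_j$ as in $x_r$. In a $j$-regular completion, every marked position has a $j$-low or $j$-high value, and no such value occurs in $P_{j+1}$. The comparison of each of these suffixes with $P_{j+1}$ therefore ends at its marked position or earlier. This proves (A$_j$).

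The string $x_r$ is still a completion. For each member of $Y_j$, the suffix starting at its context is smaller than $P_{j+1}$ exactly when that member is low. Starting from $x_r$, making all of $Y_j$ low therefore increases $R(P_{j+1})$ by at least $N_j/2$. Making all of it high decreases $R(P_{j+1})$ by at least $N_j/2$. By (A$_j$), the other open positions do not affect these counts. This proves (B$_j$), and shows that $0\le k<n$ when $j=1$. □

By (3) and the definition of $N_j$, all moves together fix $O(n/M_1)$ positions. There are at most $2n/M_1+\sqrt n$ constant positions. We take $M_1$ large enough that these two kinds of position number at most $n/8$ in total.

### 6.3 Proof of Theorem 2

Divide the processors into $\gamma$ groups of size at most $2p/\gamma$. Any $8C$ groups together hold at most $16C^2n/\gamma=n/8$ positions.

We simulate the algorithm in *phases*. In phase $j$, the adversary chooses a set $H_j$ of at most $8C$ groups whose work is postponed. Starting with $H_0=\emptyset$, phase $j$ has three parts:

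1. Make move $j$. The set $Y_j$ is chosen so that no processor of $H_{j-1}$ holds any of it in superstep $j-1$, and no processor outside $H_j$ holds any of it in superstep $j$.
2. Simulate superstep $j-1$ on the processors of $H_{j-1}$. This completes that superstep.
3. Simulate superstep $j$ on the processors outside $H_j$.

This order is valid because a message has no effect before the next barrier. On every completion, the simulated operations are part of the actual execution, so they obey the resource bounds. No position of $Y_j$ is compared during phase $j$, so (A$_j$) and (B$_j$) survive the phase.

It remains to choose $Y_j$ and $H_j$, for $j<J$. Suppose that a position is not held by $H_{j-1}$ in superstep $j-1$. Then all its holders have already sent their messages for that superstep, so the adversary knows its holders in superstep $j$. For $j=1$, the holders are given by the initial distribution, independently of $k$.

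Exclude the following five sets, each of size at most $n/8$:

- constant positions and positions fixed by moves;
- positions fixed after $\lambda$ halvings;
- the zone containing $Y_{j-1}$, if $j>1$;
- positions held by $H_{j-1}$ in superstep $j-1$;
- any other positions with more than $8C$ holders in superstep $j$.

At least $3n/8$ open positions remain. Classify them by zone, by $j$-context, and by the set of groups holding them in superstep $j$. There are at most $16\cdot2^\gamma|\Sigma_j|^{M_j+1}$ classes. By (2), one class has at least $N_j$ members. Take $N_j$ of them as $Y_j$, take their common set of groups as $H_j$, and apply Lemma 6.

Suppose now that the algorithm always stops within $J-2$ supersteps. At the end of phase $j=J-1$, it has returned the same position $a$ for all completions. By (A$_j$), there is an $i\in Y_j$ whose value determines the relation of $s_a$ to $P_{j+1}$ in $j$-regular completions.

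Take one completion in which all of $Y_j$ is low, and another in which $i$ is low and the rest of $Y_j$ is high. By (B$_j$) and (3), the first has $R(P_{j+1})>k$ and the second has $R(P_{j+1})\le k$. The suffix of rank $k$ is therefore smaller than $P_{j+1}$ in exactly one of them. But $s_a$ has the same relation to $P_{j+1}$ in both, so the answer is wrong for one of the two.

Hence some input requires at least $J-1\ge\log^* n-O(1)$ supersteps. □

## 7 Conclusion

For sufficiently large $p$ and $n\ge p^7$, deterministic comparison-based suffix selection with $O(n/p)$ computation and communication has synchronisation cost $\log^* n\pm O(1)$. Accelerated sampling is thus optimal for this problem up to a constant number of barriers, while randomisation removes the dependence on $n$ altogether.

The lower bound charges only for comparing and moving characters. It does not apply to algorithms that inspect the binary representations of characters. We have also not optimised the slackness in the upper bound. It would be interesting to know whether $n\ge p^{1+\epsilon}$ suffices, and how the synchronisation cost changes when many entries of the suffix array are requested together.
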